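# The Computational Threshold for Subspace Clustering with Missing Data in General Position

Claude

*Autonomous unpublished manuscript*

## Abstract

In *subspace clustering with missing data* (SCMD), points lie on a union of $k$ subspaces of dimension $d$ in $\mathbb{R}^n$, and the union must be found from $r$ coordinates of each point. When computation is free, $r=d+2$ is enough. Gadzinski [Gad22] proposed a hitting subspace relaxation as a route to algorithms that work at this limit.

We determine the exponent of the surplus $r-d$ that a polynomial-time algorithm needs if it may assume only general position of the points. In our model the subspaces are random and equally weighted, the data are exact, and the algorithm requests any polynomial number of observation patterns in advance. The distribution of the points may depend on the pattern, but it gives inverse-polynomially small mass to every hypersurface of bounded degree in each subspace. For $k\ge d^{\varepsilon}$, with $k$ and $n$ polynomial in $d$, we prove that recovery is NP-hard under randomized reductions when $r-d\le d^{1-\varepsilon}$. A classical algebraic method succeeds when $r-d\ge d^{1+\varepsilon}$. We also show that, for subspaces of any fixed codimension at least two, it is NP-hard to improve on the trivial hitting subspace even when a plane suffices.

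## 1 Introduction

Consider a dataset drawn from a union $\Lambda=V_1\cup\dots\cup V_k$ of $d$-dimensional subspaces of $\mathbb{R}^n$, in which only $r$ coordinates of each point are recorded. How large must $r$ be before $\Lambda$ can be computed?

If running time is ignored, the answer is about $d$. Pimentel-Alarcón and Nowak [PAN16] showed that generic data determine $\Lambda$ from $d+1$ suitably placed coordinates per point and $O(dn)$ points per subspace. Li, Johnson and Pimentel-Alarcón [LJPA26] list it as an open question whether a polynomial-time algorithm can reach this sampling limit.

One line of algorithms relies on metric hypotheses, such as incoherence and randomly placed observations [EBN11]. A second line asks only that the data be in general position. Generalized principal component analysis (GPCA) [VMS05] fits polynomials to the points. Low algebraic dimension matrix completion [OPAB+21] lifts the points by a Veronese map of degree $p$ and needs about $k^{1/p}d$ coordinates per point. Gadzinski [Gad22] tightened the quadratic lift into a *hitting subspace problem*. He conjectured that it is locally well-posed at $r=d+2$ whenever $kd\le n$, and asked whether practical algorithms could succeed there.

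We prove that general position cannot support such an algorithm unless $\mathrm{NP}=\mathrm{RP}$. Suppose $k\ge d^\varepsilon$, with $k$ and $n$ polynomial in $d$. In the model of Section 2, the picture is as follows.

| Surplus $r-d$ | Recovery of $\Lambda$ |
|---|---|
| at least $2$ | possible from $4kdn$ points, by exhaustive search |
| at most $d^{1-\varepsilon}$ | NP-hard from any polynomial number of points |
| at least $d^{1+\varepsilon}$ | possible in polynomial time |

The middle row is our main result. The other two rows adapt known arguments to the same model. The hardness holds for *random* subspaces and for *every* list of patterns fixed in advance, whether designed or random. It covers the case $kd\le n$, where the fully observed problem is easy. The points are in general position with respect to polynomials of any fixed degree. Their distribution is otherwise adversarial, and it may depend on the pattern.

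Several related problems are known to be hard in the worst case. These include covering points by hyperplanes [MT82], matrix completion [Pee96], and, under the small set expansion hypothesis, robust subspace recovery [HM13]. Those reductions design the whole instance and produce a fixed finite dataset, so they leave open what happens with typical subspaces and plenty of nondegenerate data. The distinction matters: Bhaskara et al. [BCPV19] pass the barrier of [HM13] by applying a Veronese lift to perturbed points.

Our proof uses the Veronese lift to create hardness. We first lift a satisfiability instance. A random linear form in the unknown assignment takes few values, and this gives a short list of spaces of polynomials, exactly one of which vanishes at the assignment. We then flip the coordinate signs of a random union according to the lifted assignment, which leaves its distribution unchanged. When the surplus is small, a single observed vector can pose separate tests to many of the subspaces. We can therefore generate a point of one subspace without knowing which one it is.

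## 2 SCMD in General Position

Throughout, $k$, $r$ and $n$ are polynomially bounded functions of $d$, computable in time polynomial in $d$, with $d<r\le n$. We write $t=r-d$. A *pattern* is a set $\Omega\subseteq[n]$ of size $r$, and $\pi_\Omega$ is the projection onto its coordinates.

We often use the Schwartz–Zippel lemma: a nonzero polynomial of degree $e$ vanishes with probability at most $e/R$ when its arguments are independent and uniform on $R$ values.

**Definition 1.** *A **random union** is the union of the column spaces $V_1,\dots,V_k$ of $k$ matrices of size $n\times d$, whose entries are independent uniform integers in $[-2^n,2^n]$.*

**Definition 2.** *A **sampling scheme** for $\Lambda$ assigns to each pattern $\Omega$ and each $i\in[k]$ a distribution $\mu_{\Omega,i}$ on the rational points of $V_i$. An **observation** with pattern $\Omega$ is $\pi_\Omega(\mathbf x)$, where $i$ is uniform and hidden, and $\mathbf x\sim\mu_{\Omega,i}$. The scheme is **$(D,\delta)$-general** if*
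$$\mu_{\Omega,i}\{f=0\}\le\delta$$
*for all $\Omega$ and $i$, and for every real polynomial $f$ of degree at most $D$ that does not vanish identically on $V_i$.*

This is the property that lifting methods use. Put $L=\binom{d+D-1}{D}$ and draw $L$ points from $\mu_{\Omega,i}$. As long as some form of degree $D$ vanishes at the points drawn so far but not on $V_i$, the next point imposes a new linear condition with probability at least $1-\delta$. So, except with probability $L\delta$, a form of degree $D$ that vanishes at all $L$ points vanishes on $V_i$.

**Definition 3.** *A **method** first lists patterns, with repetitions allowed, in randomized time polynomial in $d$. It receives one independent observation for each entry of the list, and then outputs $k$ subspaces.*

*The method is **correct in general position** if there are positive integers $D$ and $c$ such that the following holds for all large $d$, with probability at least $2/3$ over the random union. For every $(D,d^{-c})$-general scheme, the output is $\{V_1,\dots,V_k\}$ with probability at least $2/3$.*

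The designer of a method may take $D$ and $c$ as large as desired. Without a limit on running time, $D=1$ suffices.

**Proposition 1.** *If $r\ge d+2$, some method is correct in general position and uses at most $4kdn$ observations.*

The proof is in the Appendix. It leaves us with a purely computational question.

**Question 1.** *For which $r$ can a method be correct in general position and run in time polynomial in the length of its input?*

**Theorem 1.** *Fix $\varepsilon\in(0,1)$.*

1. *If $r-d\ge d^{1+\varepsilon}$, some polynomial-time method is correct in general position.*
2. *If $r-d\le d^{1-\varepsilon}$ and $k\ge d^\varepsilon$, no polynomial-time method is correct in general position, unless $\mathrm{NP}=\mathrm{RP}$.*

Part 1 is GPCA applied one pattern at a time, and we verify it in the Appendix. The next two sections prove Part 2. That part includes the regime $r=d+2$, $n\ge kd$ of [Gad22]. With $r=n=d+1$, it also applies to fully observed points on random hyperplanes.

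## 3 A Veronese Lift of Satisfiability

Let $\varphi$ be a 3-CNF formula in variables $z_1,\dots,z_\nu\in\{\pm1\}$. Each clause $C$ has a polynomial $q_C$ of degree at most $3$ whose zeros on the cube are the assignments satisfying $C$.

Let $\mathcal A_p$ be the space of real functions of degree at most $p$ on the cube. It has a basis of multilinear monomials. For $p\ge 3$, put
$$\mathcal I=\sum_C q_C\,\mathcal A_{p-3}\subseteq\mathcal A_p .$$
The Veronese lift of an assignment is the functional on $\mathcal A_p$ given by evaluation there. It annihilates $\mathcal I$ when the assignment satisfies $\varphi$.

**Definition 4.** *The **moment map** of a functional $\lambda\in\mathcal A_p^*$ is*
$$X_\lambda\colon\mathcal A_1\to\mathcal A_{p-1}^*,\qquad (X_\lambda\ell)(g)=\lambda(\ell g).$$

The moment map of an evaluation has rank one. The following lemma is a converse. It is a real analogue of the moment matrix argument that Guruswami, Ren and Tang [GRT26] use over finite fields.

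**Lemma 1.** *If $\lambda$ annihilates $\mathcal I$ and $\operatorname{rank}X_\lambda\le p-3$, then $\lambda$ is a linear combination of evaluations at satisfying assignments.*

*Proof.* Choose $J\subseteq[\nu]$ with $|J|\le p-3$ such that $1$ and the variables $z_J$ span $\mathcal A_1$ modulo $\ker X_\lambda$. For each $i$, choose an affine function $L_i(z_J)$ with $z_i-L_i\in\ker X_\lambda$, taking $L_i=z_i$ for $i\in J$.

Let $f$ be a formal polynomial of degree at most $p$. Replacing the factors of each monomial one at a time shows that $\lambda(f)=\lambda(f\circ L)$. Every function of $z_J$ lies in $\mathcal A_p$, and on these functions $\lambda$ is a combination of evaluations. Hence there are weights $\omega_b$, independent of $f$, with
$$\lambda(f)=\sum_{b\in\{\pm1\}^J}\omega_b\,f(L(b)).$$

Let $\chi_b$ be the indicator polynomial of $z_J=b$, which has degree $|J|$. Taking $f=\chi_b\cdot(z_i^2-1)$ and $f=\chi_bq_C$ gives
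$$\omega_b\,(L_i(b)^2-1)=0,\qquad \omega_b\,q_C(L(b))=0 .$$
So $L(b)$ is a satisfying assignment whenever $\omega_b\neq0$. □

This already has a consequence for the hitting subspace problem, which was defined in [Gad22] and also appears in [Hir26]. A subspace *hits* a family if it has nonzero intersection with every member. Whether a line hits the family is decided by intersecting the members. If all members have codimension at most $q$, then every subspace of dimension $q+1$ hits the family. Between these two extremes the problem is as hard as possible.

**Theorem 2.** *Fix $q\ge2$. Given a finite family of rational subspaces of codimension at most $q$, it is NP-hard to distinguish the case that a plane hits the family from the case that no subspace of dimension $q$ does.*

The proof is in the Appendix. Theorem 2 concerns arbitrary families, so it does not by itself apply to SCMD. For that we turn Lemma 1 into a randomized test.

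Assume for the rest of this section and the next that $\varphi$ has exactly one satisfying assignment $z^*$. Let $\sigma\in\mathcal A_p^*$ be evaluation at $z^*$. For $a\in\mathbb Z^\nu$ and $u\in\mathbb Z$, define
$$E(a,u)=\mathcal I+(\langle a,z\rangle-u)\,\mathcal A_{p-1}.$$
This space can be computed without knowing $z^*$. It lies in $\ker\sigma$ exactly when $u=\langle a,z^*\rangle$.

**Lemma 2.** *Let $\lambda\in\mathcal A_p^*$ be nonzero on $\ker\sigma$, and let $a$ be uniform in $[B]^\nu$. With probability at least $1-B^{4-p}$, the functional $\lambda$ is nonzero on $E(a,u)\cap\ker\sigma$ for every $u$.*

*Proof.* All these intersections contain $\mathcal I$, so we may assume that $\lambda$ annihilates $\mathcal I$. Since $\lambda$ is not a multiple of $\sigma$, Lemma 1 gives $\operatorname{rank}X_\lambda\ge p-2$.

Suppose $\lambda$ vanishes on $E(a,u)\cap\ker\sigma$. Then it agrees on $E(a,u)$ with a multiple of $\sigma$. Thus $X_\lambda(\langle a,z\rangle-u)$ is a multiple of $\sigma|_{\mathcal A_{p-1}}$, and
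$$X_\lambda\langle a,z\rangle\in T:=\operatorname{span}\{X_\lambda1,\ \sigma|_{\mathcal A_{p-1}}\}.$$
The linear map $a\mapsto X_\lambda\langle a,z\rangle \bmod T$ has rank at least $p-4$. Its kernel therefore contains at most a $B^{4-p}$ fraction of the grid $[B]^\nu$. □

## 4 Hiding an Assignment in a Random Union

Assume the hypotheses of Theorem 1, Part 2. Suppose that a polynomial-time method is correct in general position with constants $D$ and $c$. We will use it to find $z^*$. Set
$$p=4+\lceil 8D(c+1)/\varepsilon\rceil,\qquad d=(\nu+1)^{\lceil 8Dp/\varepsilon\rceil},\qquad B=\lceil d^{\varepsilon/(8D)}\rceil .$$
Then $p$ is a constant and $d$ is polynomial in $\nu$. Let
$$m=\dim\mathcal A_p,\qquad\Theta=\{-B\nu,\dots,B\nu\}^D,\qquad s=|\Theta| .$$
We have $\nu\le m\le d^{\varepsilon/(8D)}$. For large $\nu$ we also have $s\le(3B^2)^D\le d^{\varepsilon/2}$, and hence
$$s\le k,\qquad 2stm\le r,\qquad sDB^{4-p}+D2^{-d}\le d^{-c}.\tag{1}$$

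We first construct the union. Draw a random union $C_1\cup\dots\cup C_k$. Independently, assign to each coordinate $l\in[n]$ a monomial $w_l$, chosen uniformly from the $m$ monomials of $\mathcal A_p$. Define
$$\Delta=\operatorname{diag}\big(w_1(z^*),\dots,w_n(z^*)\big),\qquad V_i=\Delta C_i .$$
The diagonal entries of $\Delta$ are signs, so $\Lambda=\bigcup_iV_i$ has exactly the distribution in Definition 1. The reduction knows the $C_i$ and the $w_l$, but not $\Delta$.

Fix a pattern $\Omega$ for which every $\pi_\Omega C_i$ has dimension $d$. Let $H_i$ be a rational $t\times r$ matrix with kernel $\pi_\Omega C_i$. For $h\in[t]$, define a linear map
$$Y_{i,h}\colon\mathbb R^\Omega\to\mathcal A_p,\qquad Y_{i,h}(\mathbf x)=\sum_{l\in\Omega}H_i(h,l)\,x_l\,w_l .$$
The value of $Y_{i,h}(\mathbf x)$ at $z^*$ is the $h$-th entry of $H_i\Delta_\Omega\mathbf x$, where $\Delta_\Omega$ is the restriction of $\Delta$ to $\Omega$. Therefore
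$$\mathbf x\in\pi_\Omega V_i\iff Y_{i,h}(\mathbf x)\in\ker\sigma\ \text{ for all }h\in[t].\tag{2}$$

**Definition 5.** *A pattern $\Omega$ is **good** if every $\pi_\Omega C_i$ has dimension $d$ and, for every $I\subseteq[k]$ of size $s$, the map*
$$Y_I=(Y_{i,h})_{i\in I,\,h\in[t]}\colon\mathbb R^\Omega\to\mathcal A_p^{\,I\times[t]}$$
*is surjective.*

**Lemma 3.** *Each fixed pattern is good with probability $1-2^{-d^{\Omega(1)}}$ over the $C_i$ and the $w_l$.*

The proof, given in the Appendix, is the only place where we use the bound on the surplus.

For a good pattern, the reduction generates an observation as follows.

1. Draw $a_1,\dots,a_D$ independently and uniformly from $[B]^\nu$. For $\theta\in\Theta$, put $E_\theta=\sum_{e=1}^DE(a_e,\theta_e)$.
2. Draw a uniformly random injection $\iota\colon\Theta\to[k]$.
3. Compute a rational basis of
$$Q=\{\mathbf x\in\mathbb R^\Omega: Y_{\iota(\theta),h}(\mathbf x)\in E_\theta\ \text{ for all }\theta\in\Theta,\ h\in[t]\}.$$
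4. Output a combination $\mathbf x$ of this basis, with independent uniform coefficients in $[2^d]$.

These steps take polynomial time and do not use $z^*$.

Let $\theta^*=(\langle a_e,z^*\rangle)_{e\le D}$. This is the only $\theta\in\Theta$ with $E_\theta\subseteq\ker\sigma$. By (2), the output lies in $\pi_\Omega V_i$ for $i=\iota(\theta^*)$, and this label is uniform in $[k]$. Since $\pi_\Omega$ is injective on $V_i$, the output has a unique lift to $V_i$. Let $\mu_{\Omega,i}$ be the law of that lift, conditional on $\iota(\theta^*)=i$.

Each output is confined to a special subspace $Q$. The main point is that no fixed polynomial of degree at most $D$ detects this.

**Proposition 2.** *Let $\Omega$ be good, and let $f$ be a polynomial of degree at most $D$ that does not vanish identically on $V_i$. Then $\mu_{\Omega,i}\{f=0\}\le d^{-c}$.*

*Proof.* We identify $V_i$ with $\pi_\Omega V_i$. Condition on $\iota(\theta^*)=i$ and on the set $I=\iota(\Theta)$. The law of the pair $(\iota(\theta^*),I)$ is the same for all values of $a_1,\dots,a_D$. These vectors therefore remain independent and uniform.

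For $\beta=(j,h)\in I\times[t]$, put
$$G_\beta=E_{\iota^{-1}(j)},\qquad M_\beta=\begin{cases}\ker\sigma& j=i,\\ \mathcal A_p& j\ne i.\end{cases}$$
Then $G_\beta\subseteq M_\beta$, and $G_\beta\not\subseteq\ker\sigma$ when $j\neq i$.

Since $Y_I$ is surjective, it extends to a linear isomorphism $\mathbb R^\Omega\cong\mathcal A_p^{\,I\times[t]}\times Z$ for some vector space $Z$. In these coordinates,
$$\pi_\Omega V_i=\Big(\bigoplus_\beta M_\beta\Big)\times Z,\qquad Q=\Big(\bigoplus_\beta G_\beta\Big)\times Z .$$
We will bound the probability that $f$ vanishes identically on $Q$.

First we pass to a multilinear form. Fix $\zeta\in Z$ such that $f(\cdot,\zeta)$ is a nonzero polynomial on $\bigoplus M_\beta$. Take a nonzero homogeneous part of it, of degree $D'\le D$. If $D'=0$, then $f$ cannot vanish on $Q$. Otherwise, the polarization of this part restricts to a nonzero multilinear form
$$F\colon M_{\beta_1}\times\dots\times M_{\beta_{D'}}\to\mathbb R$$
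for some indices $\beta_1,\dots,\beta_{D'}$, possibly repeated. If $f$ vanishes on $Q$, then $F$ vanishes on $\prod_eG_{\beta_e}$.

Next we remove the factors of $\sigma$ from $F$. Choose a minimal set $J\subseteq[D']$ such that $F$ remains nonzero when its arguments outside $J$ are restricted to $\ker\sigma$. By minimality, the restricted form vanishes as soon as an argument indexed by $J$ lies in $\ker\sigma$. It therefore equals
$$\prod_{e\in J}\sigma(y_e)\cdot F'\big((y_e)_{e\notin J}\big),$$
where $F'$ is a nonzero multilinear form on copies of $\ker\sigma$, possibly a constant. All these choices depend on $f$, $i$ and $I$, but not on the $a_e$ or on the rest of $\iota$.

For $e\in J$ we must have $M_{\beta_e}=\mathcal A_p$, so $\sigma$ is nonzero on $G_{\beta_e}$. Hence, if $f$ vanishes on $Q$, then $F'$ vanishes on $\prod_{e\notin J}(G_{\beta_e}\cap\ker\sigma)$. Each $G_{\beta_e}$ contains $E(a_e,u_e)$ for some integer $u_e$ with $|u_e|\le B\nu$. So there is some $u\in\Theta$ for which
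$$F'\ \text{ vanishes on }\ \prod_{e\notin J}\big(E(a_e,u_e)\cap\ker\sigma\big).\tag{3}$$

Fix $u$, and restrict the arguments of $F'$ to the spaces in (3) one at a time. Suppose the form is still nonzero before step $e$. Choose values of the other arguments that witness this, using only the earlier vectors $a_{e'}$. What remains is a nonzero functional on $\ker\sigma$ that is independent of $a_e$. Extend it to $\mathcal A_p$. By Lemma 2, it vanishes on $E(a_e,u_e)\cap\ker\sigma$ with probability at most $B^{4-p}$. Thus (3) has probability at most $DB^{4-p}$.

A union bound over $u$ shows that $f$ vanishes on $Q$ with probability at most $sDB^{4-p}$. When it does not, Step 4 produces a zero of $f$ with probability at most $D2^{-d}$. The last inequality in (1) finishes the proof. □

*Proof of Theorem 1, Part 2.* For patterns that are not good, let $\mu_{\Omega,i}$ be the law of a combination of a rational basis of $V_i$ with uniform coefficients in $[2^d]$. Together with Proposition 2, this gives a $(D,d^{-c})$-general scheme for the random union $\Lambda$. On observations from this scheme, the method returns $\{V_1,\dots,V_k\}$ with probability at least $4/9$.

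The method lists polynomially many patterns, independently of the $C_i$ and the $w_l$. By Lemma 3, all of them are good with probability $1-o(1)$. In that case the reduction simulates the observations exactly.

It remains to read off $z^*$. Writing $P_V$ for the orthogonal projection onto $V$, we have
$$P_{V_1}=\Delta P_{C_1}\Delta .$$
Each entry of $P_{C_1}$ is a rational function of the basis of $C_1$, whose numerator has degree at most $2d$. The numerator is nonzero because $0<d<n$. So, with probability $1-o(1)$, the first row of $P_{C_1}$ has no zero entries. Comparing first rows then determines $\Delta$ up to an overall sign.

With probability $1-o(1)$, each of the monomials $1,z_1,\dots,z_\nu$ occurs among the $w_l$. Then $\pm\Delta$ determines $z^*$. We try each output subspace in the role of $V_1$ and test the resulting assignment against $\varphi$.

We have found the satisfying assignment of any uniquely satisfiable 3-CNF formula, in polynomial time and with probability at least $4/9-o(1)$. By the theorem of Valiant and Vazirani [VV86], the existence of such an algorithm implies $\mathrm{NP}=\mathrm{RP}$. □

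Since the reduction may compare its output with every $C_i$, the same proof shows that it is hard to find even one of the $k$ subspaces.

## 5 Conclusions and Future Work

For polynomially many random subspaces and points in general position, the sampling limit of SCMD and its computational limit are far apart. Two extra coordinates per point determine the union. Unless $\mathrm{NP}=\mathrm{RP}$, a polynomial-time method needs more than $d^{1-\varepsilon}$ extra coordinates when $k\ge d^\varepsilon$, however large its polynomial supply of points. This applies in particular to every polynomial-time solver for a hitting subspace relaxation, whether or not the relaxation is well-posed.

The theorem also indicates what a guarantee near $r=d+2$ would have to use. Our scheme lets the distribution of the points depend on the pattern. It therefore does not rule out algorithms for independent subspaces whose missing entries are chosen independently of the data. Nor does it cover adaptively chosen patterns, or methods that require general position in unbounded degree. Finally, the window between $d^{1-\varepsilon}$ and $d^{1+\varepsilon}$ remains open. In particular, we do not know whether $r=2d$ suffices in polynomial time in this model.

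## Appendix: Proofs

Proposition 1 and Part 1 of Theorem 1 use the patterns
$$\Omega_j=[r-1]\cup\{j\},\qquad r\le j\le n .$$
In both cases $r\ge d+2$, so each of these patterns contains $[d+1]$.

By the Schwartz–Zippel lemma, with probability $1-o(1)$ every $V_i$ projects isomorphically onto the first $d$ coordinates, and the hyperplanes $\pi_{[d+1]}V_i$ are distinct. The subspace $\pi_{\Omega_j}V_i$ then expresses the coordinates in $\Omega_j$ as linear functions of the first $d$. Subspaces belonging to different patterns can be matched by their projections onto $[d+1]$, as in [Gad22, Proposition 4]. It therefore suffices to recover, for each listed pattern $\Omega$, the unordered family of subspaces $W_i=\pi_\Omega V_i$.

*Proof of Proposition 1.* Take $D=1$, and choose $c$ so that $\delta=d^{-c}\le1/(1000k^2)$. Request $4kd$ observations per pattern. By a Chernoff bound, each label occurs at least $2d$ times, except with probability $ke^{-d/2}$.

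We claim that, except with probability $8^{-d}$, any $2d$ observations that span a space of dimension at most $d$ span one of the $W_i$. In a counterexample, some $d$ of the observations span a space $T$ that contains the other $d$ and contains no $W_i$. Given the first $d$, each further observation lies in such a $T$ with probability at most $\delta$. A union bound gives
$$\binom{4kd}{d}^2\delta^d\le\big((4e k)^2\delta\big)^d\le8^{-d},$$
where $e$ is Euler's number. Exhaustive search over sets of $2d$ observations thus returns exactly the $W_i$. A union bound over the patterns completes the proof. □

*Proof of Theorem 1, Part 1.* Let $b=\lfloor r/d\rfloor\ge d^\varepsilon$. Choose a constant $D\ge2$ with $\binom{b+D-2}{D-1}\ge k$ for all large $d$. Let $U_i$ be the restriction to $\Omega$ of the matrix generating $V_i$. We claim that, with probability $1-2^{-n}\operatorname{poly}(d)$, the map
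$$g\mapsto(g\circ U_1,\dots,g\circ U_k)\tag{4}$$
is surjective. Its domain is the space of forms of degree $D-1$ on $\mathbb R^\Omega$, and its target is the space of $k$-tuples of such forms on $\mathbb R^d$.

The maximal minors of (4) have polynomially bounded degree in the $U_i$, so one surjective example proves the claim. By the choice of $D$, there are vectors $v_1,\dots,v_k\in\mathbb R^b$ and forms $h_i$ of degree $D-1$ such that $h_i(v_j)$ is $1$ for $i=j$ and $0$ otherwise. Regard $db$ of the coordinates as a $d\times b$ matrix $A$, and put $U_jy=yv_j^{\mathsf T}$. For $\ell\in\mathbb R^d$, the form $h_i(A^{\mathsf T}\ell)$ restricts to $\langle\ell,y\rangle^{D-1}$ on the $i$-th subspace and to zero on the others. Powers of linear forms span all forms, so (4) is surjective in this example.

Put $L=\binom{d+D-1}{D}$, and request $2kL$ observations per pattern. Choose $c$ so that $nkLd^{-c}\to0$. With probability $1-o(1)$, every label occurs at least $L$ times for every pattern. By the remark after Definition 2, we may also assume that the forms of degree $D$ vanishing at the observations are exactly those vanishing on $\bigcup_iW_i$. We compute this space of forms by linear algebra.

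At a nonzero observation $\mathbf x\in W_i$, the gradients of these forms are orthogonal to $W_i$. Conversely, (4) gives a form $g$ of degree $D-1$ that vanishes on the other subspaces and has $g(\mathbf x)\ne0$. For any $\ell\perp W_i$, the form $g\cdot\langle\ell,\cdot\rangle$ vanishes on the union and has gradient $g(\mathbf x)\ell$ at $\mathbf x$. So the gradients span $W_i^\perp$, and we recover every $W_i$ in polynomial time. □

*Proof of Theorem 2.* Given a 3-CNF formula with $\nu\ge q$ variables, take $p=q+2$. Let $\mathcal I^0\subseteq\mathcal A_p^*$ be the annihilator of $\mathcal I$. The ambient space is $\mathcal I^0\oplus\mathcal A_{p-1}^*$. For $\ell\in\mathcal A_1$ and $g=(g_1,\dots,g_q)\in\mathcal A_{p-1}^{\,q}$, define
$$T_\ell(\lambda,\lambda')=\lambda'-X_\lambda\ell,\qquad W(\ell,g)=\{v:(T_\ell v)(g_j)=0\text{ for all }j\le q\}.$$
Each $W(\ell,g)$ has codimension at most $q$. Our family consists of those $W(\ell,g)$ for which the coefficients of $(\ell,g)$ are nonnegative integers with sum at most $2q$. There are polynomially many such points $(\ell,g)$, and a polynomial of degree at most $2q$ that vanishes at all of them is zero.

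If $\sigma$ is evaluation at a satisfying assignment $z^*$, then $(\sigma,\ell(z^*)\sigma)\in W(\ell,g)$. So the plane spanned by $(\sigma,0)$ and $(0,\sigma)$ hits the family.

Conversely, suppose a subspace $V$ with basis $v_1,\dots,v_q$ hits the family. The determinant of the matrix $\big((T_\ell v_i)(g_j)\big)_{i,j}$ has degree at most $2q$ in $(\ell,g)$, so it vanishes identically. Thus $T_\ell|_V$ has rank less than $q$ for every $\ell$.

We now use a standard argument for locally linearly dependent operators; see [BŠ99]. Choose $\ell_0$ maximizing this rank, and a nonzero $v=(\lambda,\lambda')\in V$ with $T_{\ell_0}v=0$. Then $\lambda\neq0$. For any $\ell$,
$$T_{\ell_0+\tau\ell}\,v=-\tau X_\lambda\ell .$$
If $X_\lambda\ell$ were outside $T_{\ell_0}(V)$, the rank would increase for small $\tau\ne0$. Hence $\operatorname{rank}X_\lambda\le q-1=p-3$. By Lemma 1, the formula is satisfiable. □

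*Proof of Lemma 3.* By the Schwartz–Zippel lemma, every $\pi_\Omega C_i$ has dimension $d$, except with probability $kd/2^n$.

For each monomial $w$, let $\Omega_w=\{l\in\Omega:w_l=w\}$. Its expected size is $r/m$, which is at least $2st$ by (1). By a Chernoff bound, all these sets have at least $st$ elements, except with probability $m\exp(-r/(8m))$. Fix an assignment of monomials with this property.

The coefficient of $w$ in $Y_{i,h}(\mathbf x)$ involves only the coordinates in $\Omega_w$. So $Y_I$ is surjective if, for every $w$, the natural map
$$\mathbb R^{\Omega_w}\to\bigoplus_{i\in I}\mathbb R^\Omega/\pi_\Omega C_i$$
is surjective. Let $U_i$ be the restriction to $\Omega$ of the matrix generating $C_i$. The condition says that
$$\big(\mathbf x,(y_i)_{i\in I}\big)\mapsto(\mathbf x+U_iy_i)_{i\in I}$$
maps $\mathbb R^{\Omega_w}\times(\mathbb R^d)^I$ onto $(\mathbb R^\Omega)^I$.

The maximal minors of this map have degree at most $sr$ in the $U_i$. They are not all zero: choose $s$ disjoint subsets of $\Omega_w$ of size $t$, and let $\pi_\Omega C_i$ be the coordinate subspace omitting the subset assigned to $i$.

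A union bound over $w$ and $I$ now bounds the total failure probability by
$$m\exp\!\Big(-\frac r{8m}\Big)+\frac{kd+mk^ssr}{2^n}.$$
This is $2^{-d^{\Omega(1)}}$, since $m\le d^{1/8}$, $s\le d^{1/2}$ and $n>d$. □
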